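# Sharp Nonergodic Convergence Rates of the Primal-Dual Method with a General Combination Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the primal-dual (Chambolle–Pock) scheme with a combination factor $\theta\in[-1,1]$ for solvable convex-concave saddle-point problems with bilinear coupling. In their work on finite element total variation minimization, Tian and Yuan asked whether the nonergodic convergence rate known for $\theta=1$ extends to $\theta\ne1$. We prove that it does at every interior point of the set of parameters for which the scheme converges on all finite-dimensional problems. There the squared distance between consecutive iterates is $O(1/N)$, with a constant depending only on the parameters. For a strongly convex primal function it is $O(1/N^2)$ and the squared primal error is $O(1/N)$, with constants that also depend on the product of the modulus and the primal step size. These exponents are sharp over the respective problem classes. The result covers every $\theta\in(0,1]$ under the classical step size condition. For such $\theta$, total variation minimization therefore admits a step size of order $h$ and a mesh-independent nonergodic estimate without any correction step.

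**Key words.** Saddle-point problem, primal-dual method, nonergodic convergence rate, total variation minimization, finite element method, Zames–Falb multiplier.

## 1. Introduction

With continuous piecewise affine elements on a triangulation $\mathcal T_h$, the total variation (TV) model of [11] becomes the saddle-point problem [2]

$$\inf_{u_h\in\mathcal S^1(\mathcal T_h)}\ \sup_{p_h\in\mathcal L^0(\mathcal T_h)^2}\ \frac\alpha2\|u_h-g\|^2_{L^2(\Omega)}+(\nabla u_h,p_h)-I_{\mathcal B}(p_h).\tag{1.1}$$

Here $p_h$ is piecewise constant and $I_{\mathcal B}$ is the indicator function of the constraint $|p_h|\le1$. This is a special case of

$$\inf_{u\in X}\sup_{p\in Y}\ f(u)+(Ku,p)-\varphi(p),\tag{1.2}$$

where $X,Y$ are real Hilbert spaces, $K$ is bounded and linear, $f,\varphi$ are proper, closed and convex, and $f-\frac\alpha2\|\cdot\|^2$ is convex for some $\alpha\ge0$.

The primal-dual method of [3] alternates proximal steps of lengths $\tau$ and $\tau/\sigma$. Between them it extrapolates the primal variable with a combination factor $\theta$. We write $\mu=(u;p)$ and

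$$\|\mu\|_H^2=\frac1\tau\|u\|^2+\frac\sigma\tau\|p\|^2 .$$

For $\theta=1$ and under the classical condition

$$\tau^2\|K\|^2/\sigma<1,\tag{1.3}$$

the method is a proximal point iteration [7]. The distance between consecutive iterates is then nonincreasing in a suitable norm. This monotonicity gives a nonergodic rate, that is, a rate for the last iterate; see [4, 8].

Tian and Yuan [13] studied (1.1) with $\theta\in[-1,1]$. They proved convergence and an ergodic rate when

$$\Big(\theta^2+\frac{(1-\theta)^2}{2\alpha\tau}\Big)\frac{\tau^2\|\nabla\|^2}{\sigma}<1.\tag{1.4}$$

For $\theta\neq1$ and fixed $\alpha,\sigma$, this means $\tau=O(h^2)$. They left open whether a nonergodic rate holds for $\theta\ne1$, where the proximal operator matrix is not symmetric. To obtain such a rate together with $\tau=O(h)$, they added a correction step.

Much larger convergence regions are now known for $\theta>0$, even when $\alpha=0$. Banert, Upadhyaya and Giselsson [1] and Upadhyaya [14] proved weak convergence for

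$$\frac{\tau^2\|K\|^2}{\sigma}<\begin{cases}4/(1+2\theta),&\theta>1/2,\\[2pt] 4\theta(2-\theta)/(1-2\theta+9\theta^2-4\theta^3),&0<\theta\le1/2.\end{cases}\tag{1.5}$$

To our knowledge, no worst-case rate for the last iterate has been established for $\theta\ne1$ on the general problem (1.2).

We show that, apart from boundary values of the parameters, convergence itself implies such a rate. Let $D=\|\mu^0-\mu^*\|_H$, where $\mu^*$ is a saddle point. Let $\mathcal R_\theta$ be the set of pairs $(\kappa,\varepsilon)$ for which the scheme converges on all solvable finite-dimensional problems with $\tau^2\|K\|^2/\sigma\le\kappa$ and $\alpha\tau\ge\varepsilon$. For $\theta\in[-1,1]$ we prove the following.

1) At every interior point of $\mathcal R_\theta$, relative to $(0,\infty)\times[0,\infty)$, we have $\|\mu^N-\mu^{N-1}\|_H^2\le CD^2/N$ with $C=C(\theta,\kappa,\varepsilon)$.

2) If moreover $\varepsilon>0$, the bound improves to $CD^2/N^2$, and $\tau^{-1}\|u^N-u^*\|^2\le CD^2/N$. All three exponents are sharp over these classes.

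3) The interior contains the ranges (1.4) and (1.5), and it contains (1.3) for every $\theta\in(0,1]$.

This answers the question of [13]. The constants are not explicit, and we do not determine $\mathcal R_\theta$ in closed form.

Our tools are the multipliers of Zames and Falb [17] and Willems and Brockett [15], which were brought into optimization in [10]. Their duality with nonconvergent orbits is known in control theory [9], and cycles on roots of unity are used in [6]. The usual theory concerns strict frequency inequalities, whereas ours necessarily degenerates at frequency zero. To reach the last iterate, we replace the saddle point in the energy estimate by a slowly moving average of the iterates. This step is inspired by the analysis of subgradient methods in [12, 16].

Section 2 recalls two facts on multipliers, and Section 3 states the scheme and defines certificates. Section 4 derives the rates from a certificate. Section 5 constructs a certificate from convergence alone. Section 6 treats explicit step sizes, sharpness and the TV model, and Section 7 concludes.

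## 2. Preliminary

Let $w$ range over the unit circle $\mathbb T$, and put $s=|1-w|^2=2\operatorname{Re}(1-w)$. We write $\|m\|_1$ for the sum of the absolute values of the Fourier coefficients of $m$. Sequences indexed by $n\ge0$ are extended by zero. A power series $A$ acts on them as $A(S)$, where $(Sz)^n=z^{n-1}$, and we abbreviate $A(S)z$ to $Az$.

A *multiplier* is a function

$$m(w)=a+\sum_{j\in\mathbb Z\setminus\{0\}}a_j(1-w^j),\qquad a,a_j\ge0,\quad\sum_j a_j<\infty.\tag{2.1}$$

Equivalently, its coefficients are real and summable, the nonconstant ones are nonpositive, and $m(1)\ge0$. We call $m$ *strict* if the sum is finite and $a>0$. Always $\operatorname{Re}m\ge0$. Equality at $w$ forces $a=0$ and $w^j=1$ whenever $a_j>0$, and hence $m(w)=0$.

A *filter* is a power series $1-\sum_{j\ge1}A_jw^j$ with $A_j\ge0$ and $\sum_j A_j\le1$.

**Lemma 2.1** ([5, Section XVIII.3]). *Every strict multiplier has the form $\gamma A(w)B(1/w)$, where $\gamma>0$ and $A,B$ are polynomial filters with $A(1),B(1)>0$.*

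This is the Wiener–Hopf factorization of $1-t\pi(w)$, where $0\le t<1$ and $\pi$ is the generating function of a finitely supported step distribution. The factors come from the discounted ladder height distributions. Note that $|B|\ge B(1)>0$ on the closed unit disc.

The next lemma goes back to [15, 17].

**Lemma 2.2.** *Let $A,B$ be filters such that $A(w)B(1/w)$ is a multiplier. Let $\psi$ be convex, $\bar\xi\in\partial\psi(\bar y)$, and $\bar\xi+\zeta^n\in\partial\psi(\bar y+y^n)$ for $n\ge0$. Then*

$$\sum_{n=0}^N\big((A\zeta)^n,(By)^n\big)\ge0\qquad\text{for all }N\ge0.$$

*Proof.* After a translation and the subtraction of an affine function, we may assume $\bar y=\bar\xi=0$ and $\psi\ge\psi(0)=0$. The sum equals $\sum_{i,j}W_{ij}(\zeta^i,y^j)$, where $W=A_N^TB_N$ and $A_N,B_N$ are the lower triangular Toeplitz sections of the filters.

An off-diagonal entry of $W$ is a nonconstant coefficient of $A(w)B(1/w)$ from which some products of two nonpositive numbers have been omitted. It is therefore nonpositive. The vector $B_N\mathbf 1$ is nonnegative and nonincreasing, so $W\mathbf 1\ge0$. Likewise $W^T\mathbf 1\ge0$.

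By convexity, $(\zeta^i,y^i)\ge\psi(y^i)$ and $(\zeta^i,y^i-y^j)\ge\psi(y^i)-\psi(y^j)$. Hence

$$\sum_jW_{ij}(\zeta^i,y^j)\ge\sum_jW_{ij}\psi(y^j).$$

The sum of the right-hand sides over $i$ is nonnegative. ∎

## 3. The Primal-Dual Scheme and Its Certificates

Throughout, $\theta\in[-1,1]$.

**Algorithm 1.** Choose $\mu^0=(u^0;p^0)$ and $\tau,\sigma>0$. For $n=0,1,\dots$ compute

$$\begin{aligned}u^{n+1}&=\operatorname{prox}_{\tau f}(u^n-\tau K^*p^n),\\ \tilde u^{n+1}&=u^{n+1}+\theta(u^{n+1}-u^n),\\ p^{n+1}&=\operatorname{prox}_{(\tau/\sigma)\varphi}\big(p^n+(\tau/\sigma)K\tilde u^{n+1}\big).\end{aligned}$$

For $\kappa>0$ and $\varepsilon\ge0$, a *$(\kappa,\varepsilon)$-instance* is a problem (1.2) with step sizes satisfying $\tau^2\|K\|^2/\sigma\le\kappa$ and $\alpha\tau\ge\varepsilon$. Thus $(\kappa,\varepsilon)\in\mathcal R_\theta$ means that Algorithm 1 converges from every initial point on every finite-dimensional $(\kappa,\varepsilon)$-instance that has a saddle point.

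We put $\delta^n=\mu^n-\mu^{n-1}$. In the proofs we equip $X$ and $Y$ with the scalar products induced by the $H$-norm. Then $\tau=\sigma=1$, $\|K\|^2\le\kappa$, and $f_0=f-\frac\varepsilon2\|\cdot\|^2$ is convex. With $\Theta(w)=1+\theta(1-w)$, define

$$L(w)=L_0+wL_1=\begin{pmatrix}1+\varepsilon-w&wK^*\\-\Theta(w)K&1-w\end{pmatrix}.$$

Algorithm 1 is equivalent to

$$\xi^n:=-L_0\mu^n-L_1\mu^{n-1}\in\partial f_0(u^n)\times\partial\varphi(p^n),\qquad n\ge1.\tag{3.1}$$

Its constant solutions are the saddle points. We have $\|L_1\|\le1+\sqrt\kappa$ and

$$L_1\delta^n\in(\partial f(u^n)+K^*p^n)\times(\partial\varphi(p^n)-Ku^n).$$

So $\|\delta^n\|$ bounds the optimality residual of $\mu^n$ up to a constant.

For a pair $m=(m_1,m_2)$ of functions on $\mathbb T$, set

$$d_1=\operatorname{Re}\big(m_1(1+\varepsilon-w)\big),\qquad d_2=\operatorname{Re}\big(m_2(1-w)\big),\qquad e=m_1w-\overline{m_2\Theta},$$

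$$\Phi_{\kappa,\varepsilon}(m)=\begin{pmatrix}d_1&\sqrt\kappa\,e/2\\ \sqrt\kappa\,\bar e/2&d_2\end{pmatrix}.$$

The map $m\mapsto\Phi_{\kappa,\varepsilon}(m)$ is pointwise real-linear. For $z=(u;p)$ in the complexified space,

$$\operatorname{Re}\big(\operatorname{diag}(m_1,m_2)L(w)z,z\big)=d_1\|u\|^2+d_2\|p\|^2+\operatorname{Re}\big(e\,(p,Ku)\big).\tag{3.2}$$

This is at least $\|z\|^2$ times the smallest eigenvalue of $\Phi_{\kappa,\varepsilon}(m)$.

**Definition 3.1.** A *certificate* for $(\kappa,\varepsilon)$ is a pair $m$ of strict multipliers such that $\Phi_{\kappa,\varepsilon}(m)\succeq c\,sI$ on $\mathbb T$ for some $c>0$.

**Remark 3.2.** The contraction argument of [13] corresponds to $m=(1,1)$. For this pair,

$$d_1=\varepsilon+s/2,\qquad d_2=s/2,\qquad |e|^2=s\big((1-\theta)^2+\theta s\big).$$

Checking the endpoints $s=0$ and $s=4$ shows that it is a certificate, with $c=\eta/4$, if

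$$\kappa(1-\theta)^2\le(1-\eta)2\varepsilon,\qquad\kappa(1+\theta)^2\le(1-\eta)(4+2\varepsilon)\tag{3.3}$$

for some $\eta\in(0,1)$. If $\theta\ne1$ and $\varepsilon=0$, it is a certificate for no $\kappa>0$.

## 4. Convergence Analysis under a Certificate

In this section we fix a certificate for $(\kappa,\varepsilon)$ and a $(\kappa,\varepsilon)$-instance. Unless stated otherwise, constants depend only on the certificate, its constant $c$, and an upper bound for $\kappa$. Using Lemma 2.1, write $m_i=\gamma_iA_i(w)B_i(1/w)$, and put

$$\mathbf A=\operatorname{diag}(\gamma_1A_1,\gamma_2A_2),\qquad\mathbf B=\operatorname{diag}(B_1,B_2).$$

### 4.1. Convergence

We begin with an energy estimate that will be used twice.

**Lemma 4.1.** *Let the sequences $z,\zeta,b$ satisfy $Lz=-\zeta+b$ and $\sum_{n=0}^N((\mathbf A\zeta)^n,(\mathbf Bz)^n)\ge0$ for all $N$. Then*

$$\sup_n\|z^n\|^2+\sum_{n\ge0}\|z^n-z^{n-1}\|^2\le C\Big(\sum_{n\ge0}\|b^n\|\Big)^2.$$

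*Proof.* Fix $N$. Let $v$ agree with $\mathbf Bz$ up to index $N$ and vanish afterwards, and let $y=\mathbf B^{-1}v$. Then $y$ is square summable and agrees with $z$ up to index $N$. Parseval's identity and (3.2) give

$$E_N:=\sum_{n=0}^N\big((\mathbf ALz)^n,(\mathbf Bz)^n\big)=\sum_{n\ge0}\big((\mathbf ALy)^n,(\mathbf By)^n\big)\ge c\sum_{n\ge0}\|y^n-y^{n-1}\|^2 .$$

Since $v^{N+1}=0$, we have $\|v^N\|\le2\sup_n\|y^n-y^{n-1}\|$. Moreover, $v^N-\mathbf B(1)z^N$ is a fixed finite combination of increments of $y$, and $\mathbf B(1)$ is invertible. Therefore

$$\|z^N\|^2+\sum_{n=0}^N\|z^n-z^{n-1}\|^2\le CE_N.$$

By the hypotheses,

$$E_N\le\sum_{n=0}^N\big((\mathbf Ab)^n,(\mathbf Bz)^n\big)\le C\sum_n\|b^n\|\ \max_{n\le N}\|z^n\|.$$

As $N$ is arbitrary, we obtain $\sup_n\|z^n\|\le C\sum_n\|b^n\|$, and then the assertion. ∎

**Theorem 4.2** (Convergence). *If a certificate exists and $\mu^*$ is a saddle point, then*

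$$\sup_n\|\mu^n-\mu^*\|_H^2+\sum_{n\ge1}\|\delta^n\|_H^2\le CD^2.\tag{4.1}$$

*In particular, $(\kappa,\varepsilon)\in\mathcal R_\theta$.*

*Proof.* Let $\xi^*=-L(1)\mu^*$, $z^n=\mu^{n+1}-\mu^*$ and $\zeta^n=\xi^{n+1}-\xi^*$. By (3.1), $Lz=-\zeta+b$ with $b^0=-L_1(\mu^0-\mu^*)$ and $b^n=0$ for $n\ge1$. Lemma 2.2, applied to each component, allows us to use Lemma 4.1. This gives (4.1).

In finite dimensions the iterates have a cluster point. It is a saddle point, because $\delta^n\to0$ and the iteration map is continuous. Applying (4.1) with this saddle point and late starting indices proves convergence. ∎

### 4.2. Convergence Rate in a Nonergodic Sense

For $0<\rho<1$ let

$$F(w)=\frac{1-w}{1-\rho w}=1-\frac{(1-\rho)w}{1-\rho w}.$$

This filter subtracts from a sequence an exponential average of its past. The key observation is that a sufficiently slow average preserves the hypotheses of Lemma 2.2.

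**Lemma 4.3.** *Let $m=\gamma A(w)B(1/w)$ be as in Lemma 2.1. If $\rho$ is close enough to $1$, then $AF$ and $BF$ are filters, and $(AF)(w)\,(BF)(1/w)$ is a multiplier.*

*Proof.* The coefficient of $w^k$ in $A/(1-\rho w)$ is $\rho^k(1-\sum_{j\le k}A_j\rho^{-j})$. It is nonnegative once $A(1/\rho)\ge0$. Hence

$$AF=A-(1-\rho)wA/(1-\rho w)$$

has constant term $1$ and no other positive coefficient. It vanishes at $1$, so it is a filter. The same holds for $BF$.

The product in question is $|F|^2m/\gamma$. From $|1-\rho w|^2=(1-\rho)^2+\rho s$ we get

$$\rho|F|^2m=m-\frac{1-\rho}{1+\rho}\,m\sum_{k\in\mathbb Z}\rho^{|k|}w^k .$$

In the notation (2.1), the coefficient of $w^k$ in $m\sum_l\rho^{|l|}w^l$ is

$$a\rho^{|k|}+\sum_ja_j\big(\rho^{|k|}-\rho^{|k-j|}\big)\ge\rho^{|k|}\Big(a-\sum_ja_j(\rho^{-|j|}-1)\Big).$$

Since $m$ is strict, this is nonnegative for all $k$ when $\rho$ is close to $1$. Thus the nonconstant coefficients of $|F|^2m$ are nonpositive, and its value at $1$ is zero. ∎

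**Theorem 4.4** (Nonergodic rate). *If a certificate exists, then for every $k\ge1$,*

$$\sup_{n\ge k}\|\delta^n\|_H^2+\sum_{n\ge k}\|\delta^{n+1}-\delta^n\|_H^2\le C\|\delta^k\|_H^2.\tag{4.2}$$

*If there is also a saddle point, then*

$$\|\mu^N-\mu^{N-1}\|_H^2\le\frac{CD^2}{N},\qquad N\ge1.\tag{4.3}$$

*Proof.* It suffices to prove (4.2) for $k=1$. We take $(\mu^1,\xi^1)$ as the reference point and put

$$y^n=\mu^{n+2}-\mu^1,\qquad\zeta^n=\xi^{n+2}-\xi^1,\qquad n\ge0.$$

By (3.1), $(Ly)^n=-\zeta^n-L_1\delta^1$ for all $n\ge0$.

Fix $\rho$ so that Lemma 4.3 applies to both $m_1$ and $m_2$, and let $z=Fy$. The filter $F$ maps the constant sequence $1$ to $(\rho^n)$. Hence

$$(Lz)^n=-(F\zeta)^n-\rho^nL_1\delta^1 .$$

Lemma 2.2 with the filters $A_iF$ and $B_iF$ gives $\sum_{n=0}^N((\mathbf AF\zeta)^n,(\mathbf Bz)^n)\ge0$. By Lemma 4.1,

$$\sup_n\|z^n\|^2+\sum_n\|z^n-z^{n-1}\|^2\le C\|\delta^1\|^2.$$

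Since $\delta^{n+2}=y^n-y^{n-1}=z^n-\rho z^{n-1}$, this proves (4.2). Finally, (4.2) and (4.1) yield

$$N\|\delta^N\|^2\le C\sum_{k=1}^N\|\delta^k\|^2\le CD^2.\qquad∎$$

Strong convexity doubles the exponent and gives a rate for the primal error.

**Theorem 4.5** (Strongly convex case). *If $\varepsilon>0$, a certificate exists and $\mu^*$ is a saddle point, then*

$$\|\mu^N-\mu^{N-1}\|_H^2\le\frac{CD^2}{N^2},\qquad\frac1\tau\|u^N-u^*\|^2\le\frac{CD^2}{N},\qquad N\ge1,\tag{4.4}$$

*where $C$ may also depend on $\varepsilon$.*

*Proof.* After translating and adding affine terms, we may assume $\mu^*=0$, $f\ge f(0)=0$ and $\varphi\ge\varphi(0)=0$. Write $\delta^n=(a^n;b^n)$. Then

$$\lambda^n:=-a^n-K^*p^{n-1}\in\partial f(u^n),\qquad\xi_2^n=-b^n+K(u^n+\theta a^n)\in\partial\varphi(p^n).$$

The quantity $\Gamma_n=(\lambda^n,u^n)+(\xi^n_2,p^n)$ is at least $\varepsilon\|u^n\|^2$, and

$$\Gamma_n=-(\delta^n,\mu^n)+\theta\big[(Ku^n,p^n)-(Ku^{n-1},p^{n-1})\big]+\big(K(u^n-\theta u^{n-1}),b^n\big).$$

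Summation and Young's inequality give

$$\sum_{n\ge1}\Gamma_n\le C\Big(\sup_n\|\mu^n\|^2+\sum_{n\ge1}\|\delta^n\|^2\Big)\le CD^2.\tag{4.5}$$

The sequence $\delta^k,\delta^{k+1},\dots$ satisfies the same linear relations. By monotonicity, its analogue of $\Gamma_n$ is at least $\varepsilon\|a^n\|^2$. The same computation and (4.2) therefore give

$$\sum_{n\ge k}\|a^n\|^2\le C\|\delta^k\|^2.\tag{4.6}$$

Let $\Psi_n=f^*(\lambda^n)+\varphi(p^n)$. From $f^*(\lambda^n)=(\lambda^n,u^n)-f(u^n)$ and the subgradient inequalities at $0$, we obtain

$$\tfrac\varepsilon2\|u^n\|^2\le\Psi_n\le\Gamma_n.$$

By convexity,

$$\Psi_{n+1}-\Psi_n\le(\lambda^{n+1}-\lambda^n,u^{n+1})+(\xi_2^{n+1},b^{n+1}).$$

With $v^n=a^n-K^*b^n$ and $\Xi_n=\Psi_n+(v^n,u^n)$, this reads

$$\Xi_{n+1}-\Xi_n\le-\|b^{n+1}\|^2+(v^n,a^{n+1})+\theta(Ka^{n+1},b^{n+1}).$$

We sum from $k$ to $N-1$ and use Young's inequality, (4.2), (4.6) and the bound $|(v^n,u^n)|\le\Psi_n/2+C\|\delta^n\|^2$. The result is

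$$\Psi_N+\sum_{n=k+1}^N\|\delta^n\|^2\le C\big(\Psi_k+\|\delta^k\|^2\big).$$

For $N\ge2$, (4.1) and (4.5) provide $k\le N/2$ for which the right-hand side is at most $CD^2/N$. By (4.2), the sum on the left is at least $N\|\delta^N\|^2/C$. This proves (4.4). The case $N=1$ follows from (4.1). ∎

## 5. Existence of Certificates

We now show that convergence produces a certificate. We first obtain a semidefinite inequality, then make it definite away from $w=1$, and finally pass to strict multipliers.

### 5.1. From Convergence to Multipliers

**Lemma 5.1.** *If $(\kappa',\varepsilon')\in\mathcal R_\theta$, there is a pair $m\ne0$ of multipliers with $\Phi_{\kappa',\varepsilon'}(m)\succeq0$ on $\mathbb T$.*

*Proof.* Write $\Phi'=\Phi_{\kappa',\varepsilon'}$ and fix $T\ge2$. Let $\mathcal K_T$ be the convex hull of the pairs $(b,0)$ and $(0,b)$, where $b=1$ or $b=1-w^j$ with $-T/2<j\le T/2$, $j\ne0$. We claim that some $m^T\in\mathcal K_T$ satisfies $\Phi'(m^T)\succeq0$ at all $T$-th roots of unity.

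Suppose not. The minimax theorem gives positive semidefinite matrices $Q_w$, indexed by these roots and of total trace one, with $\sum_w\operatorname{tr}(\Phi'(m)(w)Q_w)<0$ for all $m\in\mathcal K_T$. Splitting them into matrices of rank one, we find roots $w_l$ and vectors $z_l\in\mathbb C^2$, $1\le l\le R$, such that

$$\sum_lz_l^*\,\Phi'(m)(w_l)\,z_l<0\qquad\text{for all }m\in\mathcal K_T.\tag{5.1}$$

Take $X=Y=\mathbb C^R$ as real Hilbert spaces and $K=\sqrt{\kappa'}I$. For $n\in\mathbb Z$ put $\mu^n=(w_l^{-n}z_l)_l$, and define $\xi^n$ by the formula in (3.1), with $\varepsilon'$ in place of $\varepsilon$. By (3.2) and (5.1),

$$(\xi_1^n,u^n)>0,\qquad(\xi_1^n-\xi_1^{n-j},u^n)>0\quad\text{for }j\not\equiv0\pmod T.$$

Since $(\xi_1^n,u^n)$ does not depend on $n$, the second inequality says that $(\xi^n_1,u^n-u^{n+j})>0$. Thus $\xi_1^n$ is normal at $u^n$ to the convex hull $C_1$ of $0,u^1,\dots,u^T$. The same holds for $\xi_2^n$ and the corresponding hull $C_2$.

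Consequently $\mu^n$ is a nonconstant periodic orbit of Algorithm 1 for $f=\frac{\varepsilon'}2\|\cdot\|^2+I_{C_1}$ and $\varphi=I_{C_2}$. This instance has the saddle point $0$, which contradicts $(\kappa',\varepsilon')\in\mathcal R_\theta$. The claim follows.

Along a subsequence, $m^T$ converges coefficientwise. By Fatou's lemma, the limit $m$ is a pair of multipliers. Its two constant coefficients sum to one, so $m\ne0$.

Let $v$ be a $\mathbb C^2$-valued trigonometric polynomial. For large $T$, the function $v^*\Phi'(m^T)v$ has degree less than $T$. Its mean over $\mathbb T$ therefore equals its mean over the roots, which is nonnegative. This mean involves only a fixed finite set of coefficients of $m^T$. Hence $\int_{\mathbb T}v^*\Phi'(m)v\ge0$, and density and continuity give $\Phi'(m)\succeq0$. ∎

### 5.2. From Multipliers to Certificates

In this subsection we assume

$$\kappa'>\kappa,\quad\text{and either}\quad0\le\varepsilon'<\varepsilon\quad\text{or}\quad\varepsilon'=\varepsilon=0<\theta.\tag{5.2}$$

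We write $\Phi=\Phi_{\kappa,\varepsilon}$, $\Phi'=\Phi_{\kappa',\varepsilon'}$ and $\Lambda=\operatorname{diag}(\varepsilon+s,s)$. The entries $d_i$ refer to $\Phi$. For pairs of multipliers, $\Phi'\succeq0$ implies $\Phi\succeq0$.

The following auxiliary pair controls the neighborhood of $w=1$.

**Lemma 5.2.** *Assume (5.2) and let $q_0\ge1$ be an integer. There is a pair $r$ of strict multipliers, equal to $(1,1)$ at the $q_0$-th roots of unity, such that for some $c>0$,*

$$d_1(r)\ge c(\varepsilon+s)\ \text{ and }\ d_2(r)\ge cs\ \text{ on }\mathbb T,\qquad\Phi(r)\succeq c\Lambda\ \text{ near }w=1 .$$

*Proof.* Let $q$ be a multiple of $q_0$ and $\ell=(1-w^q)/q$. Both $\ell$ and $|\ell|^2$ are multipliers, and $|\ell|\le\min\{\sqrt s,2/q\}$. With $w=e^{-i\omega}$ we have $\ell=i\omega+O(\omega^2)$.

If $\varepsilon>0$, take $r=(1+(1-\theta)\ell,\,1)$. Then $d_2=s/2$, and $d_1\ge(\varepsilon+s)/2$ for large $q$. A first-order expansion gives $e=O(s)$.

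If $\varepsilon=0<\theta$, take

$$r_2=1+\tfrac12(1-\theta)\ell,\qquad r_1=r_2+\tfrac12\theta(1+\theta)|\ell|^2 .$$

Then $d_i\ge\theta s/2$. The argument of $r_1w/\overline{r_2\Theta}$ is odd in $\omega$ and has no linear term. Its modulus is $1+O(|\omega|^3)$, because $|\Theta|^2=1+\theta(1+\theta)s$. Hence $e=O(|\omega|^3)$.

In both cases $|e|^2=o((\varepsilon+s)s)$ as $w\to1$, which proves the last assertion. ∎

**Lemma 5.3.** *Assume (5.2), and let $m\ne0$ be a pair of multipliers with $\Phi'(m)\succeq0$. Then there is a pair $m^\sharp$ of multipliers with $\Phi(m^\sharp)\succ0$ for all $w\ne1$.*

*Proof.* Let $Z$ consist of $1$ and the common zeros of $m_1,m_2$. By the observation after (2.1), $Z$ is a finite group of roots of unity, and $m(\zeta w)=m(w)$ for $\zeta\in Z$.

*Step 1: $d_1(m)+d_2(m)>0$ outside $Z$.* Both terms are nonnegative. Suppose that both vanish at some $w\ne1$. Then $e=0$ there.

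If $\varepsilon'<\varepsilon$, then $d_1\ge(\varepsilon-\varepsilon')\operatorname{Re}m_1$. Hence $m_1=0$ and $m_2\Theta=0$. The function $\Theta$ can vanish only at $w=-1$, where $d_2=2m_2$. So $m_2=0$ in either case.

If $\varepsilon=0<\theta$, then $e=0$ gives $m_1(1-w)=-\overline{m_2\Theta(1-w)}$. Thus $m_2(1-w)$ and $m_2(1-w)\Theta$ are both purely imaginary. For $w\ne-1$ the number $\Theta$ is not real, so $m_2=m_1=0$. For $w=-1$ we have $d_i=2m_i$. In all cases $w\in Z$.

*Step 2: $\Phi(1,1)\succ0$ on $Z\setminus\{1\}$.* Choose $w_k\to1$ outside $Z$ such that $m(w_k)/|m(w_k)|$ tends to a unit vector $b\in\mathbb C^2$. Taking limits along $\zeta w_k$ and $\zeta\bar w_k$ shows that $\Phi'(b)\succeq0$ and $\Phi'(\bar b)\succeq0$ at every $\zeta\in Z$. At $\zeta=1$ the second diagonal entry vanishes, so $b_1=\bar b_2$. Also $\operatorname{Re}b_1\ge0$.

If $\operatorname{Re}b_1>0$, adding the two inequalities gives $\Phi'(1,1)\succeq0$ on $Z$. If $\operatorname{Re}b_1=0$, then $\bar b=-b$, so $\Phi'(b)=0$ on $Z$. Since $e(b)=b_1e(1,1)$ and $b_1\ne0$, the matrix $\Phi'(1,1)$ is then diagonal on $Z$, and again positive semidefinite. Its diagonal entries are positive for $\zeta\ne1$. The claim now follows from $\kappa<\kappa'$ and $\varepsilon\ge\varepsilon'$.

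*Step 3: perturbation.* Take $r$ from Lemma 5.2 with $q_0=|Z|$, and let $m^\sharp=m+tr$ with $t>0$. By Step 2, there is an open neighborhood $V$ of $Z$ such that $\Phi(r)\succ0$ on $V\setminus\{1\}$. Hence $\Phi(m^\sharp)\succ0$ there.

On the compact set $\mathbb T\setminus V$ we have $d_1(m)+d_2(m)\ge c_0$ and $d_i(r)\ge c_0$ for some $c_0>0$. Therefore

$$d_1(m^\sharp)d_2(m^\sharp)\ge\tfrac14\kappa'|e(m)|^2+tc_0^2,\qquad\kappa|e(m^\sharp)|^2\le\kappa'|e(m)|^2+Ct^2.$$

For small $t$, the matrix $\Phi(m^\sharp)$ is positive definite on this set too. ∎

Simple truncation of $m^\sharp$ could destroy the inequality near $w=1$. We therefore remove the low frequencies first and restore them with the auxiliary pair.

**Lemma 5.4.** *Under the assumptions of Lemma 5.3, there is a certificate for $(\kappa,\varepsilon)$.*

*Proof.* Take $m^\sharp$ and $r$ as above, and let $P=|J^{-1}\sum_{j=0}^{J-1}w^j|^2$. Its coefficients are nonnegative and sum to one, and

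$$0\le1-P\le J^2s,\qquad P\le\frac4{J^2s},\qquad\|P(1-w^j)\|_1\le\min\Big\{2,\frac{2|j|}J\Big\}.$$

On a fixed neighborhood of $1$ we have $\Phi(r)\succeq c\Lambda$ and $\Phi(m^\sharp)\succeq0$. Outside it, $\Phi(m^\sharp)$ is uniformly positive definite, and $P\le1/2$ for large $J$. Hence there are $t,c_1>0$ such that

$$(1-P)\Phi(m^\sharp)+t\Phi(r)\succeq c_1\Lambda\qquad\text{for all large }J.\tag{5.3}$$

Let $\eta>0$. By dominated convergence, we can fix such a $J$ with $\|P(m_i^\sharp-m_i^\sharp(1))\|_1\le\eta$ for $i=1,2$. Next, truncate the sums (2.1) to obtain $m_i^\circ$ with $m_i^\circ(1)=m_i^\sharp(1)$ and $\|m^\circ_i-m^\sharp_i\|_1\le\eta/J^2$. The Laurent polynomials $g_i=P(m_i^\circ-m_i^\circ(1))$ satisfy $\|g_i\|_1\le2\eta$.

Let $E$ have the coefficients $E_j=\sum_{i=1}^2(|\hat g_i(j)|+|\hat g_i(-j)|)$. Then $E$ is real on $\mathbb T$ and $\|E\|_1\le8\eta$. Finally, let

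$$k=\big(2+\theta+(1-\theta)w^{-3},\ 3\big).$$

The coefficients of $k_1,k_2$ are nonnegative, and their constant coefficients are at least one. Expansion at $w=1$ gives $e(k)=O(s)$, $d_1(k)=O(\varepsilon+s)$ and $d_2(k)=O(s)$. Thus $-C\Lambda\preceq\Phi(k)\preceq C\Lambda$.

Define the Laurent polynomials

$$\tilde m_i=(1-P)m_i^\circ-Ek_i+tr_i=\big[m_i^\circ-m_i^\circ(1)P\big]+\big[-g_i-Ek_i\big]+tr_i.$$

Each of the three terms on the right has nonpositive nonconstant coefficients, and $\tilde m_i(1)\ge t-24\eta$. For small $\eta$, both $\tilde m_i$ are therefore strict multipliers.

The matrix $\Phi(\tilde m)$ differs from the left-hand side of (5.3) by

$$(1-P)\Phi(m^\circ-m^\sharp)-E\,\Phi(k)\succeq-C\eta\Lambda,$$

where $C$ does not depend on $\eta$ or $J$. For small $\eta$ we conclude that $\Phi(\tilde m)\succeq\frac12c_1\Lambda\succeq\frac12c_1sI$. ∎

### 5.3. The Main Result

**Theorem 5.5** (Nonergodic rates in the interior of the convergence region). *Let $\theta\in[-1,1]$, and let $(\kappa,\varepsilon)$ be an interior point of $\mathcal R_\theta$ relative to $(0,\infty)\times[0,\infty)$. There is $C=C(\theta,\kappa,\varepsilon)$ such that, for every $(\kappa,\varepsilon)$-instance in Hilbert spaces, every saddle point $\mu^*$ and every $N\ge1$, Algorithm 1 satisfies*

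$$\|\mu^N-\mu^{N-1}\|_H^2\le\frac CN\|\mu^0-\mu^*\|_H^2 .$$

*If $\varepsilon>0$, the estimates (4.4) hold as well.*

*Proof.* If $\varepsilon=0$, then $\theta>0$ by Example 6.2 below. Hence there is $(\kappa',\varepsilon')\in\mathcal R_\theta$ satisfying (5.2). Lemmas 5.1 and 5.4 give a certificate that depends only on $(\theta,\kappa,\varepsilon)$. Theorems 4.4 and 4.5 complete the proof. ∎

## 6. Examples

### 6.1. Explicit Step Sizes

By [1, 14], Theorem 5.5 applies in the range (1.5) with $\theta\le1$. By Remark 3.2 and Theorem 4.2, it also applies when $\kappa(1-\theta)^2<2\varepsilon$ and $\kappa(1+\theta)^2<4+2\varepsilon$. The bound (1.5) tends to zero with $\theta$, so the classical condition needs a separate argument.

**Proposition 6.1.** *If $\theta\in(0,1]$, every $(\kappa,\varepsilon)$ with $0<\kappa<1$ and $\varepsilon\ge0$ is a relative interior point of $\mathcal R_\theta$.*

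*Proof.* Every $(\kappa,\varepsilon)$-instance is a $(\kappa,0)$-instance. By Lemma 5.4 and Theorem 4.2, it suffices to find a nonzero pair of multipliers with $\Phi_{1,0}\succeq0$. Write $w=e^{-i\omega}$ with $\omega\in[0,2\pi]$.

*Case $\theta\ge1/8$.* Put $\beta=1-\theta$, $x=\cos\omega$ and $m_1=m_2=1+\beta(1-w)/2$. Using $(1-w)^2=-ws$, we find

$$d_1=d_2=\frac s2(1-\beta x),\qquad e=\frac s2\big(\beta(w+\theta\bar w)-1-\theta\big).$$

The condition $4d_1d_2\ge|e|^2$ becomes

$$\beta(3+\theta)(1-\beta x)^2\ge\beta^4(1-x^2).$$

It holds because $(1-\beta x)^2\ge(1-\beta^2)(1-x^2)$ and $(3+\theta)(1-\beta^2)\ge\frac{375}{512}>\frac{343}{512}\ge\beta^3$.

*Case $0<\theta\le1/8$.* The function $b(\omega)=\max\{0,1-|\omega-\pi|/2\}$ has the sine series

$$b(\omega)=\sum_{j\ge0}b_j\sin\big((j+\tfrac12)\omega\big),\qquad b_j=(-1)^j\frac2\pi\Big(\frac{\sin(j+\frac12)}{j+\frac12}\Big)^2 .$$

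Evaluation at $\pi$ gives $\sum_j|b_j|=1$. Also $b_0=0.585\ldots>9/16$.

For $j\ge1$ let $x_j$ and $y_j$ be the positive and negative parts of $b_j$, and set $x_{-1}=x_0=y_0=t_{-1}=0$. By the contraction principle in $\ell^1$, the equations

$$9t_j=x_{j-1}+t_{j-1}+y_{j+1}+t_{j+1},\qquad j\ge0,\tag{6.1}$$

have a nonnegative solution. Summing them gives $\sum_jt_j\le(1-b_0)/7$. Define

$$m_2=b_0-\sum_{j\ge0}\big[(y_j+t_j)w^j+(x_j+t_j)w^{-j-1}\big],\qquad m_1=\bar\Theta\,m_2 .$$

Since $m_2(1)\ge(16b_0-9)/7>0$, the function $m_2$ is a multiplier. We have $\bar\Theta=(1+\theta)(1-\lambda w^{-1})$ with $\lambda=\theta/(1+\theta)\le1/9$. By (6.1), the nonconstant coefficients of $m_1$ are nonpositive. As $m_1(1)=m_2(1)$, the function $m_1$ is a multiplier too.

By construction, $\operatorname{Im}(e^{-i\omega/2}m_2)=-b$. It follows that

$$d_2=\sqrt s\,b,\qquad d_1=d_2+\theta s\operatorname{Re}m_2\ge d_2,\qquad|e|=2|\Theta|\,b.$$

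Where $b\ne0$ we have $s\ge2+2\cos2>64/55$, and hence $|\Theta|^2\le1+\frac9{64}s\le s$. Thus $4d_1d_2\ge|e|^2$ on $\mathbb T$. ∎

### 6.2. Sharpness of the Exponents

**Example 6.2.** Let $X=Y=\mathbb C$, viewed as real spaces, and let $\tau=\sigma=1$, $f=\frac\varepsilon2|u|^2$, $\varphi=0$ and $K=k$ with $k>0$ small. The only saddle point is $0$. There is a nonzero orbit $\mu^n=\lambda^n\mu^0$ whenever

$$\big((1+\varepsilon)\lambda-1\big)(\lambda-1)+k^2\big((1+\theta)\lambda-\theta\big)=0.$$

For $\varepsilon=0$ the roots are nonreal, with $|\lambda|^2=1-\theta k^2$ and $|1-\lambda|=k$. Hence

$$\|\delta^N\|^2=k^2(1-\theta k^2)^{N-1}D^2.$$

If $\theta\le0$, the orbit does not converge, so $(\kappa,0)\notin\mathcal R_\theta$ for every $\kappa>0$. If $\theta>0$, the choice $k^2=1/N$ gives $\|\delta^N\|^2\ge cD^2/N$ for large $N$.

For $\varepsilon>0$ there is a root $\lambda=1-k^2/\varepsilon+O(k^4)$, and its orbit satisfies $((1+\varepsilon)\lambda-1)u^0=-kp^0$. With $k^2=1/N$ and $N$ large, we obtain $\|\delta^N\|^2\ge cD^2/N^2$ and $|u^N|^2\ge cD^2/N$.

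So none of the exponents in Theorem 5.5 can be improved over the class of $(\kappa,\varepsilon)$-instances.

### 6.3. Total Variation Minimization

**Corollary 6.3.** *Apply Algorithm 1 to (1.1), and let $\mu_h=(u_h;p_h)$ be a saddle point.*

*(a) If $\theta\in(0,1]$ and $\tau^2\|\nabla\|^2/\sigma\le\kappa<1$, then*

$$\|\mu_h^N-\mu_h^{N-1}\|_H^2\le\frac{C}N\|\mu_h^0-\mu_h\|_H^2,\tag{6.2}$$

*where $C=C(\theta,\kappa)$ does not depend on the mesh, on $\alpha$ or on $g$.*

*(b) If $\theta\in[-1,1]$ and (1.4) holds, then (4.4) holds with a constant depending only on $\theta$, $\tau^2\|\nabla\|^2/\sigma$ and $\alpha\tau$. If in addition $\tau^2\|\nabla\|^2\le\sigma$ and the left-hand side of (1.4) is at most $1-\eta$ with $\eta\in(0,1)$, then (6.2) holds with a constant depending only on $\eta$.*

*Proof.* Part (a) follows from Proposition 6.1 and Theorem 5.5 with $\varepsilon=0$.

For (b), put $\kappa=\tau^2\|\nabla\|^2/\sigma$ and $\varepsilon=\alpha\tau$. The Cauchy–Schwarz inequality gives

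$$(1+\theta)^2\le(4+2\varepsilon)\Big(\theta^2+\frac{(1-\theta)^2}{2\varepsilon}\Big).$$

Hence (3.3) holds whenever the left-hand side of (1.4) is at most $1-\eta$. Theorems 4.4 and 4.5 then apply with the certificate $(1,1)$ and $c=\eta/4$. ∎

On quasi-uniform meshes $\|\nabla\|\le c/h$, so part (a) permits $\tau$ of order $h$ for fixed $\sigma$. Up to the value of the constant, (6.2) is the estimate that [13, Theorem 5.6] obtains for the prediction-correction scheme, under the same step size condition and in the same norm.

## 7. Conclusions

The nonergodic rate of the primal-dual scheme does not require the symmetry available at $\theta=1$. For $\theta\in[-1,1]$ it holds, with sharp exponents, throughout the interior of the region where the scheme converges on all solvable finite-dimensional problems. For finite element TV minimization with $\theta\in(0,1]$, the uncorrected scheme already combines a step size of order $h$ with a mesh-independent nonergodic estimate. The boundary of the convergence region and the best constants are not treated here.
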